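# Why Does the Weighted Loss Majorize the Latent Self-paced Objective?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-paced learning (SPL) trains a model by alternately reweighting the samples and minimizing the weighted loss. Meng, Zhao and Jiang showed that this procedure is a majorization minimization algorithm for a latent objective, obtained by integrating the weight function. Their theorem has so far been derived through concavity, with special treatment of discontinuous weights, or through conjugate duality. We prove it at full strength in one line, by bounding the integral of a function by the integral of its positive part. The proof uses no derivatives, no concavity, no duality and no case distinction. The same line gives an explicit regularizer for every nonincreasing weight function. The underlying comparison of areas is classical; what we contribute is its case-free use in place of the existing arguments for SPL.

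## 1. Introduction

*Curriculum learning* [1] and *self-paced learning* (SPL) [2] present easy samples to a learner before hard ones. In SPL, the weight of each sample is determined by its current loss through a regularizer. The weights and the model parameters are then updated in turn, a procedure known as the *alternative optimization strategy* (AOS).

Meng, Zhao and Jiang [3] identified the objective that this procedure decreases. Their main result, Theorem 1 of [3], states that the weighted loss, plus a suitable constant, majorizes the integral of the weight function. AOS is therefore a *majorization minimization* (MM) algorithm. Their proof regards the surrogate as a tangent to a concave function. However, weight functions may jump, as the original one in [2] does, and at a jump there is no tangent. Most of the proof is spent on this difficulty.

This note shows that the difficulty need not arise. It makes three points.

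First, the theorem follows from a single inequality between integrals, Eq. (7) in the Appendix. The only facts used are that monotone functions are integrable on bounded intervals and that the integral is linear, additive and order preserving.

Second, the argument makes no assumption on the jumps. It covers any way of breaking ties between optimal weights, and it covers regularizers whose weight functions have a dense set of jumps. We show by example that the axioms of SPL admit such regularizers.

Third, the middle term of the inequality is itself a regularizer that generates the given weights. It is computed without inverting the weight function.

Section 2 reviews earlier proofs and the classical sources of the argument. Section 3 states the theorem and derives its consequences, and Section 4 concludes. The proof is in the Appendix.

## 2. Related Work

**Self-paced Learning (SPL).** Let $\ell_i(\mathbf w)\ge 0$ be the loss of the $i$-th sample under the model parameter $\mathbf w$. The model of Kumar et al. [2], in the general form of [4, 5], is

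$$
\min_{\mathbf w,\ \mathbf v\in[0,1]^n}\ \mathbf E(\mathbf w,\mathbf v,\lambda)=\sum_{i=1}^n\big(v_i\,\ell_i(\mathbf w)+f(v_i,\lambda)\big). \tag{1}
$$

Here $f$ is the self-paced regularizer (SP-regularizer) and $\lambda>0$ is the age parameter. AOS minimizes (1) in $\mathbf v$ and in $\mathbf w$ alternately.

**Majorization Minimization (MM).** A surrogate for an objective $G$ at $\mathbf w^k$ is a function $U(\cdot\,|\,\mathbf w^k)\ge G$ that agrees with $G$ at $\mathbf w^k$. An MM algorithm [6] takes a minimizer of the surrogate as its next iterate.

**Earlier Proofs for SPL.** We know of three treatments.

- Meng et al. [3] first suppose that the weight function is continuous. They differentiate its integral, deduce concavity and apply the tangent inequality. They then allow one jump, distinguish the positions of the two losses relative to it, and take one-sided limits. The reduction to one jump is asserted without proof.
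- Ma, Liu and Meng [7, Section 2.2] give the briefest account: the integral is concave, and the surrogate is its first-order expansion. Written out, this requires three facts. The integral must be shown to be concave, the weight must lie between its one-sided derivatives, and every such slope must give a supporting line.
- Liu et al. [8] use concave conjugacy; see also Fan et al. [9]. The surrogate inequality is immediate for the function $\ell\mapsto\min_v\{v\ell+f(v,\lambda)\}$. The work then lies in identifying this function, up to a constant, with the integral of the weights, which is an envelope theorem [10]. The Model Equivalence theorem of [8] does so for strictly convex $f$, a class that excludes the regularizer of [2].

Our proof needs none of these intermediate steps.

**Comparison of Areas.** As a statement about monotone functions, the inequality is much older than SPL. It is a form of Young's inequality [11], which extends to discontinuous functions [12, 13], and it belongs to one-dimensional convex analysis [14, Section 24]. Up to sign, it is also the sufficiency part of Myerson's lemma on auctions [15, Lemma 2].

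The usual proof of that lemma is the closest antecedent of ours. It compares the area under a monotone curve between two points with a rectangle, for either order of the points. We avoid ordering the points by using the fact that an integral is largest over the set where the integrand is positive. This device is familiar from the Neyman–Pearson lemma and the bathtub principle [16, Theorem 1.14]. The saving over the classical area argument is slight, and we claim no new fact or method of real analysis. The substantial simplification is relative to [3, 7, 8].

## 3. The SPL Model and Algorithm Reconsidered

### 3.1 Axioms for the SP-regularizer

We use the definition of [4, 5], as adopted in [3]. As in [3], losses lie in $[0,\infty)$.

**Definition 3.1 (SP-regularizer).** Let $f(\cdot,\lambda):[0,1]\to\mathbb R\cup\{+\infty\}$ be not identically $+\infty$, and suppose that a minimizer

$$
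v^*(\ell,\lambda)\in\arg\min_{v\in[0,1]}\ \{v\ell+f(v,\lambda)\} \tag{2}
$$

is given for all $\ell\ge0$ and $\lambda>0$. We call $f$ an *SP-regularizer*, with weight function $v^*$, if:

1. $f$ is convex in $v$;
2. $v^*$ is nonincreasing in $\ell$, tends to $1$ as $\ell\to0$, and tends to $0$ as $\ell\to\infty$;
3. $v^*$ is nondecreasing in $\lambda$, has limit at most $1$ as $\lambda\to\infty$, and, for $\ell>0$, tends to $0$ as $\lambda\to0$.

Write $x_+=\max(x,0)$. Two standard examples are the hard regularizer [2] and the linear regularizer [4]:

$$
\begin{aligned}
f^H(v,\lambda)&=-\lambda v, & v^*(\ell,\lambda)&=\mathbf 1[\ell<\lambda];\\
f^L(v,\lambda)&=\lambda\big(\tfrac12v^2-v\big), & v^*(\ell,\lambda)&=(1-\ell/\lambda)_+ .
\end{aligned}
$$

### 3.2 The AOS Algorithm Reconsidered

The *latent SPL loss* is

$$
F_\lambda(\ell)=\int_0^\ell v^*(t,\lambda)\,dt. \tag{3}
$$

This Riemann integral exists because the integrand is monotone. Let $\ell(\mathbf w)$ denote the loss of any one sample.

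**Theorem 1** (Meng, Zhao and Jiang [3]). *Let $v^*$ be the weight function of an SP-regularizer, and define $F_\lambda$ by (3). Then, for all $\mathbf w$ and $\mathbf w^*$,*

$$
F_\lambda(\ell(\mathbf w))\ \le\ Q_\lambda(\mathbf w\,|\,\mathbf w^*):=F_\lambda(\ell(\mathbf w^*))+v^*(\ell(\mathbf w^*),\lambda)\,\big(\ell(\mathbf w)-\ell(\mathbf w^*)\big).
$$

The idea of the proof in the Appendix is to subtract the current weight from the weight function. The difference is nonnegative before the current loss and nonpositive after it. Its running integral is therefore largest at the current loss.

**Ties.** This sign pattern holds for *every* minimizer $c$ of (2) at a loss $a$. Indeed, for $t\ge0$ and $u=v^*(t,\lambda)$, optimality gives

$$
ut+f(u,\lambda)\le ct+f(c,\lambda),\qquad ca+f(c,\lambda)\le ua+f(u,\lambda).
$$

All terms are finite, and adding the inequalities yields

$$
\big(v^*(t,\lambda)-c\big)(t-a)\le0. \tag{4}
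$$

The proof uses nothing else about $c$. Hence Theorem 1 remains true with any optimal weight in place of $v^*(\ell(\mathbf w^*),\lambda)$.

The equivalence of AOS and MM now follows as in [3]. Fix $\lambda$, put $G(\mathbf w)=\sum_iF_\lambda(\ell_i(\mathbf w))$, and let $\mathbf w^k$ be the current iterate.

*Majorization step.* AOS chooses each $v_i^k$ as a minimizer of (2) at the loss $\ell_i(\mathbf w^k)$. Summing Theorem 1 over the samples gives

$$
G(\mathbf w)\le U(\mathbf w\,|\,\mathbf w^k):=G(\mathbf w^k)+\sum_{i=1}^n v_i^k\big(\ell_i(\mathbf w)-\ell_i(\mathbf w^k)\big),
$$

with equality at $\mathbf w=\mathbf w^k$.

*Minimization step.* The functions $U(\cdot\,|\,\mathbf w^k)$ and $\mathbf E(\cdot,\mathbf v^k,\lambda)$ differ by a constant, so they have the same minimizers.

The AOS iterations for (1) are thus exactly the MM iterations for $G$ with these surrogates. In particular,

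$$
G(\mathbf w^{k+1})\le U(\mathbf w^{k+1}\,|\,\mathbf w^k)\le U(\mathbf w^k\,|\,\mathbf w^k)=G(\mathbf w^k).
$$

### 3.3 The SPL Model Reconsidered

This subsection records a by-product of the proof and is not needed for Theorem 1. In [8, 17], a regularizer is built from a prescribed weight function by way of its inverse. The middle term of (7) supplies one directly.

**Corollary 2.** *Let $v^*(\cdot,\lambda):[0,\infty)\to[0,1]$ be any nonincreasing function. Define $F_\lambda$ by (3), and set*

$$
R_\lambda(v)=\int_0^\infty\big(v^*(t,\lambda)-v\big)_+\,dt\ \in[0,\infty]. \tag{5}
$$

*Then $R_\lambda$ is convex on $[0,1]$, and for every $\ell\ge0$,*

$$
F_\lambda(\ell)=\min_{v\in[0,1]}\{v\ell+R_\lambda(v)\}, \tag{6}
$$

*with the minimum attained at $v=v^*(\ell,\lambda)$.*

*Proof.* The integrand of (5) is convex in $v$, so $R_\lambda$ is convex. The first two steps of (7) hold for every $c$, and give $F_\lambda(\ell)-v\ell\le R_\lambda(v)$ for every $v$. The last two steps use only monotonicity, and give equality at $v=v^*(\ell,\lambda)$. ∎

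For the hard weights, (5) gives $\lambda(1-v)$. For the linear weights it gives $\frac\lambda2(1-v)^2$. These are $f^H$ and $f^L$ up to additive constants.

**A regularizer with dense jumps.** Let $q_1,q_2,\dots$ enumerate the rationals in $(0,1)$, and put

$$
v^*(\ell,\lambda)=\sum_{j\ge1}2^{-j}\,\mathbf 1[\ell<\lambda q_j].
$$

This function takes values in $[0,1]$, is nonincreasing in $\ell$ and nondecreasing in $\lambda$, and vanishes for $\ell\ge\lambda$. It tends to $1$ as $\ell\to0$, because the series converges uniformly. By Corollary 2, $f(v,\lambda)=R_\lambda(v)$ is an SP-regularizer with this weight function, and it is finite since $R_\lambda\le\lambda$.

The weight function jumps at every $\lambda q_j$, so it is continuous on no open subinterval of $(0,\lambda)$. The one-jump argument of [3] would need a further step to reach this example. The proof below applies to it unchanged.

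## 4. Conclusion

The majorization theorem for SPL rests on one property: the weight function, minus its value at the current loss, changes sign at that loss. Integrating this difference proves the theorem for every SP-regularizer, whatever its jumps. The same computation produces a regularizer for any prescribed nonincreasing weights.

## Appendix: Proof of Theorem 1

Put $a=\ell(\mathbf w^*)$, $b=\ell(\mathbf w)$, $c=v^*(a,\lambda)$ and $h(t)=v^*(t,\lambda)-c$. Since $v^*$ is nonincreasing in the loss, $h\ge0$ on $[0,a)$ and $h\le0$ on $(a,\infty)$. Hence

$$
F_\lambda(b)-cb\;=\;\int_0^b h\;\le\;\int_0^\infty h_+\;=\;\int_0^a h\;=\;F_\lambda(a)-ca. \tag{7}
$$

Adding $cb$ to both ends gives $F_\lambda(b)\le F_\lambda(a)+c\,(b-a)$, which is the theorem. ∎
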